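\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\bp{\mathbf{p}}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\cI{\mathcal{I}}
\def\cP{\mathcal{P}}
\def\ep{\varepsilon}
\def\one{\mathbf{1}}
\def\Bin{\mathrm{Binom}}
\def\proj{\mathrm{Proj}}

\title{A Short Analysis of Collaborative Distribution Learning\\ under Heterogeneity and Communication Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Groups of users whose discrete distributions differ in only a few entries can learn those distributions faster together than apart, even if each datapoint is compressed to a few bits.
Huang, Lee, Dobriban and Hassani proved this for their method SHIFT, which takes an entry-wise median of local estimates and keeps it wherever it is close to the local estimate.
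Here we give a short proof of their main theorem, for both the $\ell_2$ and the $\ell_1$ error.
The proof does not track which estimate SHIFT selects.
A deterministic inequality bounds the error of either choice by a truncated error of the median, and the truncation lets one argument cover all entries and all numbers of groups.
The only result we quote is Hoeffding's inequality, and the bound carries a single logarithmic factor.
\end{abstract}

\section{Introduction}

Estimating a distribution on $d$ symbols from $n$ datapoints, each compressed to $b\le\log_2 d$ bits, costs a squared $\ell_2$ error of order $d/(2^bn)$ for large $n$ \cite{HMOW,BHO}.
When $T$ clusters of users hold related distributions, one hopes to do better by sharing data.
Plain pooling does not achieve this, since it estimates the average of the distributions.

Huang, Lee, Dobriban and Hassani \cite{HLDH} studied the case where each cluster departs from a central distribution in at most $s$ entries.
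Their main theorem says that the median-based SHIFT method recovers the distribution of every cluster with expected squared $\ell_2$ error
\begin{equation}\label{eq:rate}
\tilde O\left(\frac{\max\{2^b,s\}}{2^bn}+\frac{d}{2^bTn}+\frac{d}{n^2}\right).
\end{equation}
Their proof singles out the ``well-aligned'' entries, where most clusters agree with the center.
On those entries it bounds the moments of the median, and then the probability that the median is rejected.
Each step distinguishes small from large $T$, and small from large variance.
An extremal problem is then solved to add up the entries.

We show that these steps can be replaced by one entry-wise bound, valid for every entry, whose sum is immediate.
Table~\ref{tab:comparison} compares the two proofs.

\begin{table}[t]
\centering
\caption{\small Two proofs of \eqref{eq:rate}. Neither count includes quoted inequalities or the basic facts on hashing in Appendix~\ref{app:hash}.}
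\label{tab:comparison}
\begin{tabular}{lcc}
\toprule
 & Original proof \cite{HLDH} & This paper\\
\midrule
Quoted inequalities & Berry--Esseen, Bernstein, Hoeffding & Hoeffding\\
Lemmas and propositions proved & 8 & 2\\
Bounds the probability of rejecting the median & Yes & No\\
Classifies entries by alignment & Yes & No\\
Splits by $T$ and by variance & Yes & No\\
Summation over entries & Exchange argument & Direct\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
The model, the estimator and the rate are those of \cite{HLDH}. Our contribution is the proof.
\begin{itemize}
\item We reduce the theorem to one bound on the final estimate of an entry (Lemma~\ref{lem:entry}). It gives \eqref{eq:rate}, as well as the $\ell_1$ and instance-dependent bounds in the detailed version of the theorem in \cite{HLDH}.
\item We replace the Berry--Esseen theorem and Bernstein's inequality by one binomial tail bound (Lemma~\ref{lem:binom}), which we prove in full from the convexity of $1/(1-e^{-x})$.
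\item The argument shows that one factor of $\ln n$ suffices in the first two terms of \eqref{eq:rate}, and none in the third. It also shows that \eqref{eq:rate} holds without the sample size assumption of \cite{HLDH} (Remark~\ref{rem:small}).
\end{itemize}
The lower bounds of \cite{HLDH}, and its results on the central distribution, trimmed means and new clusters, are separate statements that we do not revisit.

\subsection{Related Works}

\paragraph{Learning with heterogeneity.}
Xu and Bastani \cite{XB} treat sparsely heterogeneous regression and bandits by a trimmed mean followed by the Lasso.
Huang et al.\ \cite{MOLAR} obtain optimal rates there with a weighted median followed by thresholding; their analysis also goes through well-aligned entries.
We know of no proof of \eqref{eq:rate} other than the one in \cite{HLDH}.

\paragraph{Robust estimation and thresholding.}
Bounding a median by counting the observations beyond a level is standard.
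Minsker \cite{Minsker} and Yin et al.\ \cite{YCRB} combine it with normal approximation, and \cite{HLDH} builds on their work.
We use the same counting step.
The median of corrupted binomials is also studied in \cite[Appendix C]{CDHT}, for integer means in a restricted range of parameters.
Our inequality \eqref{eq:oracle} is of the type used for hard thresholding since Donoho and Johnstone \cite{DJ}, here with shrinkage toward the median.

\paragraph{Normal bounds for binomial tails.}
The statement of Lemma~\ref{lem:binom} is not new: it follows from sharper inequalities of Zubkov and Serov \cite{ZS}, which go back to Alfers and Dinges \cite{AD}.
Our proof is closest to that of Carter and Pollard \cite{CP}, who Taylor-expand the exponent in the beta integral for $\Bin(n,1/2)$.
Both \cite{ZS} and \cite{CP} handle the normalizing constant with Stirling's formula.
We use a scale on which the third derivative of the exponent has one sign throughout, so we can compare odds and the constant cancels.

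\subsection{Notations}
We write $[d]=\{1,\dots,d\}$, and $\cP_d$ for the set of probability vectors on $[d]$.
The number of non-zero entries of a vector is $\|\cdot\|_0$, the indicator of an event $A$ is $\one_A$, and $x_+=\max\{x,0\}$.
The standard normal distribution function is $\Phi$.
The symbol $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ hides logarithmic factors too.

\section{Problem Setup}
We recall the setting of \cite{HLDH}.
Cluster $t\in[T]$ holds datapoints $X^{t,1},\dots,X^{t,n}\in[d]$ drawn from an unknown $\bp^t\in\cP_d$, and all $Tn$ datapoints are independent.
A server receives a message of $b\ge1$ bits for each datapoint, knows the cluster it came from, and must estimate every $\bp^t$.

\paragraph{Model of heterogeneity.}
There is an unknown $\bp^\star\in\cP_d$ such that
\begin{equation}\label{eq:sparse}
\|\bp^t-\bp^\star\|_0\le s\qquad\text{for all }t\in[T].
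\end{equation}

\section{Algorithm}
The messages are $Y^{t,j}=h^{t,j}(X^{t,j})$. The maps $h^{t,j}:[d]\to[2^b]$ are uniformly random, independent of each other and of the data, and known to the server.
For each symbol $k$ the server computes the count $N_k^t$, whose mean is $n\theta_k^t$, where
\[
N_k^t=\big|\{j\in[n]:h^{t,j}(k)=Y^{t,j}\}\big|,
\qquad
\theta_k^t=p_k^t+2^{-b}(1-p_k^t).
\]
The quantity $\theta_k^t$ is denoted $b_k^t$ in \cite{HLDH}.

\subsection{The SHIFT Method}
We state the method of \cite{HLDH} in terms of counts, multiplying the frequencies used there by $n$.
The \emph{collaborative} stage computes the median $M_k$ of $N_k^1,\dots,N_k^T$, averaging the two middle values if $T$ is even.
Given a parameter $\alpha$, the \emph{fine-tuning} stage sets
\[
\widehat N_k^t=
\begin{cases}
M_k&\text{if }|M_k-N_k^t|\le\sqrt{\alpha N_k^t},\\
N_k^t&\text{otherwise},
\end{cases}
\qquad\qquad
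\widehat p_k^{\,t}=\proj_{[0,1]}\left(\frac{2^b\widehat N_k^t/n-1}{2^b-1}\right),
\]
where $\proj_{[0,1]}$ returns the nearest point of $[0,1]$.

\subsection{Median-Based SHIFT}
The following is the main theorem of \cite{HLDH}, with its logarithmic factors made explicit.
The $\ell_1$ and instance-dependent versions are in Appendix~\ref{app:median}.

\begin{theorem}\label{thm:main}
Let $n\ge2^{b+6}\ln n$ and $\alpha\ge16\ln n$. Under \eqref{eq:sparse}, every $t\in[T]$ satisfies
\begin{equation}\label{eq:main}
\E\big[\|\widehat\bp^t-\bp^t\|_2^2\big]
=O\left(\frac{\alpha\max\{2^b,s\}}{2^bn}+\frac{\alpha d}{2^bTn}+\frac{d}{n^2}\right).
\end{equation}
\end{theorem}

For $\alpha=O(\ln n)$ this gives \eqref{eq:rate}.
The condition on $n$ is that of \cite{HLDH}, and the condition on $\alpha$ is weaker than the requirement $\alpha\ge2(8+\sqrt{8\ln n})^2$ imposed there.

\subsubsection{Highlights of Theoretical Analysis}
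Fix $t\in[T]$. We measure heterogeneity relative to the target $\bp^t$, through
\[
\ep_k=\frac1T\,\big|\{t'\in[T]:p_k^{t'}\neq p_k^t\}\big|\in[0,1].
\]
Entries with $p_k^t\ne p_k^\star$ then need no separate treatment.
The next lemma places no restriction on $\ep_k$ or $T$.

\begin{lemma}\label{lem:entry}
If $n\theta_k^t\ge64\ln n$ and $\alpha\ge16\ln n$, then
\[
\Big(\E\big[(\widehat p_k^{\,t}-p_k^t)^2\big]\Big)^{1/2}
\le18\sqrt{\frac{\alpha\theta_k^t}{n}}\left(\ep_k+\frac1{\sqrt T}\right)+\frac{12}{n}.
\]
\end{lemma}

The idea is that the local count is, with high probability, within $5/6$ of the threshold of its mean.
In that case the median can be rejected only if its own error is at least a fifth of the local error.
So fine-tuning never loses more than a factor of five against the median, and it also caps the error at twice the threshold.
Because of the cap, we only need to study deviations of the median up to about one standard deviation of a count.
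In that range, one application of Hoeffding's inequality suffices.
The cap also covers the entries where the median fails altogether.

Theorem~\ref{thm:main} follows by summing over $k$, since $\sum_k\ep_k\le2s$ and $\theta_k^t\le p_k^t+2^{-b}$.

\section{Conclusion and Future Directions}
The error bound for median-based SHIFT follows from a binomial tail bound, a deterministic property of thresholding, and Hoeffding's inequality.
The entry-wise argument uses only that the counts are independent binomials and that debiasing is Lipschitz.
It may therefore be useful for other channels with these properties, such as randomized response.

\appendix

\section{Properties of Uniform Hashing}\label{app:hash}
We use two basic facts, both also recorded in \cite{HLDH}.
Fix $k$. The event $h^{t,j}(k)=Y^{t,j}$ is certain if $X^{t,j}=k$ and has probability $2^{-b}$ otherwise, and these events are independent over $(t,j)$.
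Hence $N_k^1,\dots,N_k^T$ are independent, and $N_k^t\sim\Bin(n,\theta_k^t)$.

Next, the map $x\mapsto\proj_{[0,1]}\big((2^bx-1)/(2^b-1)\big)$ is $2$-Lipschitz and sends $\theta_k^t$ to $p_k^t$. Hence
\begin{equation}\label{eq:debias}
|\widehat p_k^{\,t}-p_k^t|\le\frac2n\,\big|\widehat N_k^t-n\theta_k^t\big|.
\end{equation}

\section{General Lemmas}

\begin{lemma}[Hoeffding's Inequality; \cite{Hoeffding}]\label{lem:hoeffding}
If $\bar\xi$ is the average of $T$ independent random variables with values in $[0,1]$, then $\PP(\bar\xi\ge\E[\bar\xi]+v)\le e^{-2Tv^2}$ for all $v\ge0$.
\end{lemma}

We need two elementary bounds on the normal tail:
\begin{equation}\label{eq:Phi}
2\Phi(-z)\le e^{-z^2/2}\quad(z\ge0),
\qquad\qquad
\Phi(-z)\le\frac12-\frac z3\quad(0\le z\le1).
\end{equation}
For the first, integrate $e^{-(x+z)^2/2}\le e^{-z^2/2}e^{-x^2/2}$ over $x\ge0$.
The second holds because $\Phi$ is convex on $[-1,0]$ and $\Phi(-1)=0.158\ldots<1/6$.

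The next lemma has the shape of Bernstein's inequality, but its bound equals $1/2$ at $z=0$. This is what makes it applicable to medians.

\begin{lemma}[Binomial Tails]\label{lem:binom}
Let $N\sim\Bin(n,\theta)$ have mean $\lambda$ and standard deviation $\sigma$. For all $z\ge0$ and either sign,
\[
\PP\big(\pm(N-\lambda)>1+z\sigma+z^2\big)\le\Phi(-z).
\]
\end{lemma}

\begin{proof}
We may assume $0<\theta<1$ and, replacing $N$ by $n-N$ if necessary, take the plus sign.
It suffices to bound $\PP(N>j)$ for $j=\lceil\lambda+z\sigma+z^2\rceil\ge1$, and we may assume $j<n$.

Realize $N$ as the number of $n$ independent standard exponential variables that are at most $y=-\ln(1-\theta)$.
Then $N>j$ exactly when the $(j+1)$-st smallest of them is at most $y$.
That order statistic has density proportional to $e^{f(x)}=(1-e^{-x})^je^{-(n-j)x}$ on $(0,\infty)$, and
\[
f'(x)=\frac{j}{1-e^{-x}}-n=j\sum_{i\ge0}e^{-ix}-n
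\]
is convex.
Let $g$ be the quadratic Taylor polynomial of $f$ at $y$.
Since $g'$ is a tangent line of $f'$, we have $f'\ge g'$. So $f\le g$ on $(0,y]$ and $f\ge g$ on $[y,\infty)$, which gives
\[
\frac{\PP(N>j)}{\PP(N\le j)}
=\frac{\int_0^ye^{f}}{\int_y^\infty e^{f}}
\le\frac{\int_{-\infty}^ye^{g}}{\int_y^\infty e^{g}}
=\frac{\Phi(-a)}{1-\Phi(-a)},
\qquad\text{where }
a=\frac{f'(y)}{\sqrt{-f''(y)}}=\frac{j-\lambda}{\sqrt{j(1-\theta)}}.
\]
Here we completed the square in $g$, and used $f'(y)=(j-\lambda)/\theta$ and $f''(y)=-j(1-\theta)/\theta^2$.
Thus $\PP(N>j)\le\Phi(-a)$.
Finally, $r=j-\lambda\ge z\sigma+z^2$ satisfies
$r^2\ge rz\sigma+rz^2\ge z^2(\sigma^2+r)\ge z^2j(1-\theta)$, so $a\ge z$.
\end{proof}

\section{Median-Based Method}\label{app:median}
We first give the full form of the theorem.
Let $\cB_k=\{t'\in[T]:p_k^{t'}\ne p_k^\star\}$ and, for $q=1,2$,
\[
E(q)=d\left(\frac{\alpha}{2^bTn}\right)^{q/2}+\frac{d}{n^q}.
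\]

\begin{theorem}[Detailed statement of Theorem~\ref{thm:main}]\label{thm:detailed}
Let $n\ge2^{b+6}\ln n$, $\alpha\ge16\ln n$ and $t\in[T]$, and assume \eqref{eq:sparse}. Then \eqref{eq:main} holds.
If moreover $2^b=O(d)$, then
\begin{equation}\label{eq:l1}
\E\big[\|\widehat\bp^t-\bp^t\|_1\big]=O\left(\sqrt{\frac{\alpha s\max\{2^b,s\}}{2^bn}}+E(1)\right),
\end{equation}
and, for $q=1,2$ and every $\cI\subseteq\{k:p_k^t=p_k^\star\}$,
\begin{equation}\label{eq:instance}
\E\big[\|\widehat\bp^t-\bp^t\|_q^q\big]
=O\left(\sum_{k\notin\cI}\left(\frac{\alpha\theta_k^t}{n}\right)^{q/2}
+\sum_{k\in\cI}\left(\frac{\alpha|\cB_k|^2\theta_k^t}{T^2n}\right)^{q/2}+E(q)\right).
\end{equation}
\end{theorem}

The instance-dependent bound of \cite{HLDH} is the case $\cI=\{k:p_k^t=p_k^\star,\ |\cB_k|<\eta T\}$ of \eqref{eq:instance}, for $0<\eta\le1/5$.
The condition $2^b=O(d)$ is used tacitly there when summing over entries, and \eqref{eq:l1} and \eqref{eq:instance} are false without it.
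For example, take $T=1$, $s=0$, $\bp^1=(1/2,1/2)$ and $2^b$ of order $n/\ln n$. The $\ell_1$ error is then of order $n^{-1/2}$, while both bounds would give $\tilde O(1/n)$.
The bound \eqref{eq:main} needs no such condition.

\subsection{Proof of Lemma~\ref{lem:entry}}
The claim is trivial for $n\le2$, so assume $L=\ln n\ge1$.
Write $N=N_k^t$, $M=M_k$, $\ep=\ep_k$, and
\[
\lambda=n\theta_k^t,\qquad \tau=\sqrt{\alpha N},\qquad D=|N-\lambda|,\qquad \Delta=|\widehat N_k^t-\lambda|.
\]
We have $\lambda\ge64L$ and $\alpha\ge16L$, and the standard deviation $\sigma$ of $N$ is at most $\sqrt\lambda$.

\paragraph{Step 1: Fine-tuning truncates the error of the median.}
Let $\cE$ be the event $D\le\frac83\sqrt{\lambda L}$.
For $z=2\sqrt L$ we have $1+z\sigma+z^2\le2\sqrt{\lambda L}+5L\le\frac83\sqrt{\lambda L}$.
Thus $\PP(\cE^c)\le n^{-2}$ by Lemma~\ref{lem:binom} and \eqref{eq:Phi}.
On $\cE$ we have $D\le\lambda/3$, so $2\lambda/3\le N\le4\lambda/3$, and therefore
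\[
\tfrac65D\le\sqrt{\tfrac{32}{3}\lambda L}\le\tau\le\tfrac32\sqrt{\alpha\lambda}.
\]
If the median is kept, then $\Delta=|M-\lambda|$.
If it is rejected, then $\Delta=D$ and $|M-\lambda|>\tau-D\ge D/5$.
In both cases $\Delta\le D+\tau\le2\tau$. Hence
\begin{equation}\label{eq:oracle}
\Delta\le\min\big\{5|M-\lambda|,\ 3\sqrt{\alpha\lambda}\big\}\qquad\text{on }\cE.
\end{equation}
This holds for every value of $M$, so the dependence between $M$ and $N$ plays no role.

\paragraph{Step 2: A tail bound.}
We claim that for every $v>0$, with $u=\ep+v$,
\begin{equation}\label{eq:tail}
\PP\big(\cE\cap\{\Delta>5+9u\sqrt{\alpha\lambda}\}\big)\le2e^{-2Tv^2}.
\end{equation}
By \eqref{eq:oracle}, the event is empty if $u>1/3$, so let $u\le1/3$.
By \eqref{eq:oracle} and $\alpha\ge16$, the event implies $|M-\lambda|>w$, where $w=1+6u\sqrt\lambda$.

For $z=3u\le1$ we have $1+z\sigma+z^2\le w$.
By Lemma~\ref{lem:binom} and \eqref{eq:Phi}, a count distributed as $N$ exceeds $\lambda+w$ with probability at most $1/2-u$.
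All but $\ep T$ of the independent counts $N_k^1,\dots,N_k^T$ are distributed as $N$.
So the fraction of the $T$ counts that exceed $\lambda+w$ has mean at most $\ep+1/2-u=1/2-v$.
If $M>\lambda+w$, this fraction is at least $1/2$, which has probability at most $e^{-2Tv^2}$ by Lemma~\ref{lem:hoeffding}.
The same argument applies to $M<\lambda-w$, and \eqref{eq:tail} follows.

\paragraph{Step 3: Integration.}
Let $V=\one_\cE\cdot\big((\Delta-5)/(9\sqrt{\alpha\lambda})-\ep\big)_+$.
By \eqref{eq:tail}, $\E[V^2]\le\int_0^\infty4ve^{-2Tv^2}\,dv=1/T$.
Since $\Delta\le n$ always,
\[
\Delta\le5+9\sqrt{\alpha\lambda}\,(\ep+V)+n\one_{\cE^c}.
\]
The triangle inequality in $L^2$ gives $(\E[\Delta^2])^{1/2}\le9\sqrt{\alpha\lambda}\,(\ep+T^{-1/2})+6$, and \eqref{eq:debias} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:detailed}}
Since $n\theta_k^t\ge n/2^b\ge64\ln n$, Lemma~\ref{lem:entry} applies to every entry. For $q=1,2$ it gives
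\begin{equation}\label{eq:sum}
\E\big[\|\widehat\bp^t-\bp^t\|_q^q\big]
=O\left(\sum_{k\in[d]}\left(\frac{\alpha\theta_k^t}{n}\right)^{q/2}\big(\ep_k^q+T^{-q/2}\big)+\frac d{n^q}\right).
\end{equation}
By \eqref{eq:sparse}, $\sum_k\ep_k=T^{-1}\sum_{t'}\|\bp^{t'}-\bp^t\|_0\le2s$.
Using $\ep_k\le1$ and $\theta_k^t\le p_k^t+2^{-b}$, we obtain
\[
\sum_k\ep_k^2\theta_k^t\le\sum_k\ep_k\theta_k^t\le1+\frac{2s}{2^b},
\qquad\qquad
\sum_k\theta_k^t\le1+\frac d{2^b}.
\]
Inserting these in \eqref{eq:sum} with $q=2$, and using $1/T\le1$, proves \eqref{eq:main}.

Now let $2^b=O(d)$. By the Cauchy--Schwarz inequality,
\[
\sum_k\ep_k\sqrt{\theta_k^t}\le\sqrt{2s\left(1+\frac{2s}{2^b}\right)},
\qquad\qquad
\sum_k(\theta_k^t)^{q/2}\le d^{1-q/2}\left(1+\frac d{2^b}\right)^{q/2}=O\left(\frac{d}{2^{bq/2}}\right).
\]
With \eqref{eq:sum}, these give \eqref{eq:l1}.
The second also gives \eqref{eq:instance}, because $\ep_k=|\cB_k|/T$ for $k\in\cI$ and $\ep_k\le1$ for $k\notin\cI$. \qed

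\begin{remark}\label{rem:small}
The condition $n\ge2^{b+6}\ln n$ can be dropped.
The inequality $\Delta\le D+\tau$ always holds, with $\E[D^2]\le\lambda$ and $\E[\tau^2]=\alpha\lambda$.
For $n\ge2$, an entry not covered by Lemma~\ref{lem:entry} has $\lambda<64\ln n\le4\alpha$, so $(\E[\Delta^2])^{1/2}\le2\sqrt{\alpha\lambda}\le4\alpha$.
Hence \eqref{eq:main} holds for all $n\ge2$ with $\alpha^2d/n^2$ in place of $d/n^2$, which is still \eqref{eq:rate} when $\alpha=O(\ln n)$.
\end{remark}

\end{document}
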